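# The Rank of the Learned Cost in Cost-Regularized Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-regularized unbalanced optimal transport (CR-UOT) matches measures on $\mathbb R^p$ and $\mathbb R^q$ by learning a cost $-\langle Mx,y\rangle$ together with a plan. Several results about it assume that the learned matrix has full rank. We ask how small this rank can be, and compute the answer exactly from $p$, $q$ and the Hausdorff dimensions $s,t$ of the two measures. Under the Frobenius constraint, which covers the inner-product Gromov–Wasserstein problem, the rank is at least $st/(s+t)$. On $\mathbb R^d$, $d\ge2$, invertibility is guaranteed precisely when $s+t>2d-1$. The formula extends to Schatten balls. Kullback–Leibler relaxation of the marginals leaves it unchanged up to the Frobenius exponent. Beyond that exponent, the relaxation forces full rank unless one of the measures charges a proper subspace.

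## 1 Introduction

When two datasets live in different Euclidean spaces, optimal transport has no natural ground cost. One remedy is to optimize over the costs $-\langle Mx,y\rangle$, with $M$ constrained to a Schatten ball [3] or penalized [2]. The Frobenius ball gives the inner-product Gromov–Wasserstein (GW) problem [3, 4]. Pardini and Papagiannouli [1] combined this construction with the relaxed marginals of [8] to obtain CR-UOT.

The rank of the learned matrix $M^*$ is the number of features that the matching uses, and it often appears as a hypothesis. Theorems 4.2 and 4.4 of [1] require $M^*$ to be surjective in order to write the Monge map as a gradient composed with $M^*$ and to approximate it by entropic maps. Their Appendix D.2 leaves the rank-deficient case for further study. Full rank is also assumed in [4, Theorem 4.2.3] and [6, Lemma 2.2]. Dumont, Lacombe and Vialard [5] construct optimal maps at every rank, without determining which ranks occur.

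The closest earlier argument that we know is due to Huang, Sun and Yang [7, Proposition A.1] and concerns squared-distance GW. They show that, given the variables on which the linearized cost depends, at least one of the two conditional laws is a point mass. We need a quantitative counterpart at every scale, since in our extremal examples both conditional laws are point masses. To our knowledge, the least possible rank has not been studied before.

**Contributions.** Our results, proved in the Appendix, are as follows.

- **Lower bound:** We bound the rank of every locally optimal matrix by an explicit function of the ambient and Hausdorff dimensions, for all superlinear marginal penalties and all Schatten exponents $m>1$.
- **Sharpness:** Global minimizers attain the bound for all values of the dimensions, in the balanced case and, for $m\le2$, with Kullback–Leibler (KL) penalties. For KL penalties and $m>2$ we prove a different sharp bound.
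- **Applications:** We give conditions on the data under which the surjectivity hypothesis of [1] holds automatically, and a stronger rank bound for data on manifolds.

## 2 Background

**Notations.** Let $\alpha,\beta$ be nonzero finite positive measures on compact sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$. A plan $\pi\in\mathcal M^+(\mathcal X\times\mathcal Y)$ has marginals $\pi_1,\pi_2$, and we set $C(\pi)=\int yx^\top d\pi$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The Schatten norm $\|M\|_m$ is the $m$-norm of the singular values of $M$. We fix $r>0$ and $1<m\le\infty$, define $\ell\in[1,\infty)$ by $1/m+1/\ell=1$, and put $\mathcal F_r=\{M\in\mathbb R^{q\times p}:\|M\|_m\le r\}$.

**Cost-regularized UOT.** An entropy function $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi(1)=0$. All our entropy functions are superlinear. Thus $\mathrm D_\varphi(\mu|\alpha)=\int\varphi(d\mu/d\alpha)\,d\alpha$ if $\mu\ll\alpha$, and $\mathrm D_\varphi(\mu|\alpha)=+\infty$ otherwise.

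**Problem 2.1.** Minimize over $\mathcal F_r\times\mathcal M^+(\mathcal X\times\mathcal Y)$ the functional
$$J(M,\pi)=-\langle M,C(\pi)\rangle+\mathrm D_{\varphi_1}(\pi_1|\alpha)+\mathrm D_{\varphi_2}(\pi_2|\beta).$$

For $m=2$ this is the problem $\mathsf{C}\mathcal R_r\mathsf{UOT}$ of [1]. In the *balanced case* the penalties impose $\pi\in\Pi(\alpha,\beta)$. In the *KL case*, $\varphi_1=\varphi_2=\lambda\varphi_{\rm KL}$ with $\lambda>0$ and $\varphi_{\rm KL}(z)=z\log z-z+1$.

We assume $J\not\equiv+\infty$, so minimizers exist [1, Theorem 3.5]. Recall that $\max_{M\in\mathcal F_r}\langle M,C\rangle=r\|C\|_\ell$. The maximum is attained at a matrix of the same rank as $C$, and the maximizer is unique if $m<\infty$ and $C\ne0$.

**Definition 2.2.** A pair $(M^*,\pi^*)$ with $\pi^*\ne0$ is *locally optimal* if $J(M^*,\pi^*)\le J(M,\pi)$ for every plan $\pi$ and every $M\in\mathcal F_r$ near $M^*$.

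**Definition 2.3.** The lower Hausdorff dimension of a measure is
$$\dim\mu=\inf\{\dim_HA: A\text{ Borel},\ \mu(A)>0\}.$$

Throughout, $s=\dim\alpha>0$ and $t=\dim\beta>0$.

Every minimizer is then locally optimal, because the zero plan cannot minimize. Indeed, choose sets with $\int_Ax\,d\alpha\ne0$ and $\int_By\,d\beta\neq0$. For small $\tau>0$, the plan $\pi=\tau\,\alpha|_A\otimes\beta|_B$ has $C(\pi)\ne0$, and its marginal densities lie in $[0,1]$, where $\varphi_i\le\varphi_i(0)$.

## 3 Rank of the Learned Matrix

### 3.1 A lower bound

**Definition 3.1.** For integers $0\le k<s$ and $0\le k<t$ respectively, set
$$a_k=\min\Big\{\frac ks,\ \frac{p-s}{p-k}\Big\},\qquad b_k=\min\Big\{\frac kt,\ \frac{q-t}{q-k}\Big\}.$$
The *critical rank* $k_*$ is the least integer $k\geq 0$ such that
$$k\ge\min(s,t)\qquad\text{or}\qquad a_k+b_k\ge\frac2\ell .\tag{1}$$

**Theorem 3.2 (Lower bound).** Every locally optimal pair satisfies $\operatorname{rank}M^*\ge k_*$.

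Note that $1\le k_*\le\min(p,q)$. When $p=q=d$ and $s=t$, the definition reduces to
$$k_*=\big\lceil\max\{s/\ell,\ d-\ell(d-s)\}\big\rceil .$$
For the Frobenius ball on $\mathbb R^{10}$ this gives the following values.

| $s=t$ | 2 | 4 | 6 | 7 | 8 | 9 | 9.5 | above 9.5 |
|---|---|---|---|---|---|---|---|---|
| $k_*$ | 1 | 2 | 3 | 4 | 6 | 8 | 9 | 10 |

The proof compares a loss with a gain. A plan that is optimal for a cost of rank $k$ splits into $O(\delta^{-k})$ cells, inside which mass can be recoupled at a loss of $O(\delta^2)$. The dimensions of the data force typical cells to have widths at least about $\delta^{a_k}$ and $\delta^{b_k}$ in the directions that the cost ignores. Recoupling therefore creates a new correlation of size at least about $\delta^{a_k+b_k}$. Adding a singular value to $M^*$ gains the $\ell$-th power of this correlation, which exceeds the loss if (1) fails.

### 3.2 Sharpness

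**Theorem 3.3 (Attainment).** Fix real numbers $0<s\le p$ and $0<t\le q$, and any $r>0$. Consider the balanced case with $1<m\le\infty$, or the KL case with $1<m\le2$ and any $\lambda>0$. There are compactly supported probability measures with
$$\dim\alpha=\dim_H\operatorname{spt}\alpha=s,\qquad \dim\beta=\dim_H\operatorname{spt}\beta=t$$
for which Problem 2.1 has a global minimizer with $\operatorname{rank}M^*=k_*$. If $m<\infty$, every global minimizer has this rank.

### 3.3 The effect of unbalancedness

The restriction $m\le2$ in the KL case is necessary. For $m>2$, reweighting a plan creates correlations cheaply enough to change the answer.

**Theorem 3.4.** Consider the KL case with $m>2$, and let $(M^*,\pi^*)$ be locally optimal. Then
$$x\in(\ker M^*)^\perp\quad\text{or}\quad y\in\operatorname{Im}M^*\qquad\text{for $\pi^*$-a.e. }(x,y).$$
Hence $\operatorname{rank}M^*\ge\lceil\min(s,t)\rceil$, and this bound is attained. If neither $\alpha$ nor $\beta$ charges a proper linear subspace, then $\operatorname{rank}M^*=\min(p,q)$.

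## 4 Applications to Surjectivity and Manifold Data

We first specialize to the setting of [1].

**Corollary 4.1.** Let $m=2$ and let $(M^*,\pi^*)$ be locally optimal.

1. In all ambient dimensions, $\operatorname{rank}M^*\ge st/(s+t)$.
2. If $p=q=d$, then $\operatorname{rank}M^*\ge s+t-d$. In particular, $M^*$ is invertible if $s+t>2d-1$. For $d\ge2$ and any $s,t$ with $s+t\le2d-1$, there are data with a singular minimizer, in both the balanced and the KL case.
3. If $p\ge q$, $\alpha$ has a Lebesgue density and $t>q-1$, then $M^*$ is surjective.

Thus the surjectivity assumed in [1, Theorems 4.2 and 4.4] follows from the other hypotheses there as soon as $\dim\beta>q-1$.

A matrix whose rank is below the dimension of the target must still separate almost all source points. This is impossible on a manifold of larger dimension.

**Theorem 4.2.** Let $m\ge2$ and let $(M^*,\pi^*)$ be locally optimal.

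1. If $\operatorname{rank}M^*<t$, then $M^*$ is injective on a Borel set of full $\pi_1^*$-measure.
2. In the balanced or KL case, suppose that the volume measure of a nonempty $n$-dimensional $C^1$ submanifold is absolutely continuous with respect to $\alpha$. Then $\operatorname{rank}M^*\ge\min(n,t)$.

**Remark 4.3.** In the balanced and KL cases, the matrices $M^\varepsilon$ minimizing the entropic problem accumulate only at optimal matrices as $\varepsilon\to0$ [1, Theorem 3.6]. By Theorem 3.2, their $k_*$-th singular value stays bounded away from zero for small $\varepsilon$.

## 5 Conclusion and future work

The least rank of a learned inner-product cost is determined by the ambient and Hausdorff dimensions of the data. These results concern population measures, since a finite sample has dimension zero. They also do not cover all stationary points of block coordinate descent. Explicit singular-value bounds at a given sample size and entropic parameter remain to be found.

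## A Appendix for Section 3

**Notation.** The letters $K,c$ denote positive constants that may change from line to line.

Outside Section A.2, $(M^*,\pi^*)$ is locally optimal and $k=\operatorname{rank}M^*$. We choose orthonormal coordinates $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in\mathbb R^k$, such that
$$\langle M^*x,y\rangle=\langle Sx',y'\rangle$$
for a positive diagonal matrix $S$.

Let $\bar\pi$ be $\pi^*$ normalized to mass one, and let $\mu,\nu$ be its marginals. Superlinearity gives $\mu\ll\alpha$ and $\nu\ll\beta$, so $\dim\mu\ge s$ and $\dim\nu\ge t$. Plans with equal marginals pay equal penalties. Therefore
$$\langle M,C(\gamma)\rangle\le h:=\langle M^*,C(\bar\pi)\rangle\tag{2}$$
for all $\gamma\in\Pi(\mu,\nu)$ and all $M\in\mathcal F_r$ near $M^*$. Put $\Delta(\gamma)=h-\langle M^*,C(\gamma)\rangle\ge0$.

For indices $i,j$, let $E$ be the matrix with $\langle Ex,y\rangle=x''_iy''_j$. The singular values of $M^*+\tau rE$ are the nonzero ones of $M^*$, together with $|\tau|r$ and zeros. Hence, for $|\tau|<1$,
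$$M_\tau:=\frac{M^*+\tau rE}{1+|\tau|^m}\in\mathcal F_r,\tag{3}$$
with the convention $|\tau|^\infty=0$.

### A.1 Proof of Theorem 3.2

We need three lemmas.

**Lemma A.1.** For all $\gamma\in\Pi(\mu,\nu)$ and all $i,j$,
$$\Big|\int x''_iy''_j\,d\gamma\Big|\le K\Delta(\gamma)^{1/\ell}.$$

*Proof.* Inserting (3) into (2) gives $\tau r\int x''_iy''_j\,d\gamma\le\Delta(\gamma)+h|\tau|^m$ for small $\tau$ of either sign. Since $\Delta$ is bounded, we may take $|\tau|$ to be a small fixed multiple of $\Delta(\gamma)^{1/m}$. If $\Delta(\gamma)=0$, divide by $|\tau|$ and let $\tau\to0$. ∎

Fix $\gamma_0\in\Pi(\mu,\nu)$ with $\Delta(\gamma_0)=0$, for instance $\bar\pi$. We partition it using Minty's change of variables, which was applied to optimal plans in [9] and to their quantization in [10].

The plan $\gamma_0$ is optimal for a continuous cost, so any two points of its support satisfy $\langle S(x'-\tilde x'),y'-\tilde y'\rangle\ge0$. With $z=Sx'+y'$, this yields
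$$|S(x'-\tilde x')|^2+|y'-\tilde y'|^2\le|z-\tilde z|^2.\tag{4}$$

For $\delta=2^{-n}$, a *cell* is a set $Q$ of positive $\gamma_0$-mass defined by requiring $z$ to lie in a dyadic cube of side $\delta$. There are at most $K\delta^{-k}$ cells. Let $\mu_Q,\nu_Q$ be the marginals of $\gamma_0$ conditioned on $Q$, with means $\bar x_Q,\bar y_Q$. Define the widths
$$v_Q=\int|x''-\bar x''_Q|\,d\mu_Q,\qquad w_Q=\int|y''-\bar y''_Q|\,d\nu_Q .$$

**Lemma A.2 (Recoupling).** We have $\sum_Q\gamma_0(Q)\,v_Qw_Q\le K\delta^{2/\ell}$.

*Proof.* By (4), $|S(x'-\bar x'_Q)|\le\sqrt k\,\delta$ holds $\mu_Q$-a.e., and $|y'-\bar y'_Q|\le\sqrt k\,\delta$ holds $\nu_Q$-a.e. Thus every $\gamma_Q\in\Pi(\mu_Q,\nu_Q)$ satisfies
$$\Big|\int\langle Sx',y'\rangle\,d\gamma_Q-\langle S\bar x'_Q,\bar y'_Q\rangle\Big|\le k\delta^2 .$$
Any plan $\gamma=\sum_Q\gamma_0(Q)\gamma_Q$ therefore lies in $\Pi(\mu,\nu)$ and has $\Delta(\gamma)\le2k\delta^2$.

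Fix $i,j$. Let $\xi_Q(x)$ be $\frac12\operatorname{sgn}(x''_i-\bar x''_{Q,i})$ minus its $\mu_Q$-mean. Then
$$|\xi_Q|\le1,\qquad\int x''_i\,\xi_Q\,d\mu_Q=\tfrac12\int|x''_i-\bar x''_{Q,i}|\,d\mu_Q.$$
Define $\chi_Q(y)$ in the same way from $y''_j$. The measures $\gamma_Q^\pm=(1\pm\xi_Q\chi_Q)\,\mu_Q\otimes\nu_Q$ belong to $\Pi(\mu_Q,\nu_Q)$, and the resulting plans $\gamma^\pm$ satisfy
$$\int x''_iy''_j\,d(\gamma^+-\gamma^-)=\frac12\sum_Q\gamma_0(Q)\int|x''_i-\bar x''_{Q,i}|\,d\mu_Q\int|y''_j-\bar y''_{Q,j}|\,d\nu_Q .$$
By Lemma A.1, the left side is at most $K\delta^{2/\ell}$. Summing over $i,j$ proves the claim. ∎

For $k<s$ and $0\le a\le1$, put
$$\Phi(a)=\min\{k/a,\ k+(1-a)(p-k)\},\qquad\Phi(0)=p.$$
This is the classical dimension formula for graphs of fractional Brownian fields [11]. We have $\Phi(a)<s$ for $a>a_k$, and $\Phi(a_k)=s$ if $k\ge1$.

**Lemma A.3 (Most cells are wide).** If $k<s$ and $a_k<a\le1$, then the total mass of the cells with $v_Q\le\delta^a$ tends to zero as $n\to\infty$. The same holds for the cells with $w_Q\le\delta^b$, if $k<t$ and $b_k<b\le1$.

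*Proof.* If $v_Q\le\delta^a$, then by (4) and Markov's inequality, $\mu_Q$ gives mass at least $1/2$ to
$$\{x:\ |x'-\bar x'_Q|\le K\delta,\ \ |x''-\bar x''_Q|\le2\delta^a\}.$$
Let $U_n$ be the union of these sets. The mass to be bounded is at most $2\mu(U_n)$.

The set $U_n$ can be covered by $K\delta^{-k}$ balls of radius $K\delta^a$. It can also be covered by $K\delta^{-k-(1-a)(p-k)}$ balls of radius $\delta$. Summing either family of covers over the dyadic scales gives
$$\dim_H\big(\limsup_n U_n\big)\le\Phi(a)<s.$$
Hence $\limsup_n\mu(U_n)\le\mu(\limsup_nU_n)=0$. The argument for $w_Q$ is the same. ∎

**Proof of Theorem 3.2.** It suffices to check (1) for $k=\operatorname{rank}M^*$. Suppose $k<\min(s,t)$, and choose $a\in(a_k,1]$ and $b\in(b_k,1]$. By Lemma A.3, for small $\delta$ the cells with both $v_Q>\delta^a$ and $w_Q>\delta^b$ carry at least half of the mass. Lemma A.2 gives $\frac12\delta^{a+b}\le K\delta^{2/\ell}$, so $a+b\ge2/\ell$. Now let $a\downarrow a_k$ and $b\downarrow b_k$. ∎

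### A.2 Proof of Theorem 3.3

Write $k=k_*$. It is enough to find data for which every optimal plan has $\operatorname{rank}C(\pi^*)\le k$. Indeed, $C(\pi^*)\neq0$, since otherwise $(0,\pi^*)$ would be a minimizer, contrary to Theorem 3.2. The conclusion then follows from Theorem 3.2 and the facts recalled after Problem 2.1.

If $k\ge\min(s,t)$, we place the measure of smaller dimension in a $k$-dimensional subspace, and we are done. Assume from now on that $k<\min(s,t)$. Then $a=a_k$ and $b=b_k$ lie in $[0,1)$, and $a+b\ge2/\ell$.

**The construction.** Let $\mathbb P$ be the uniform measure on $\Omega=\{\pm1\}^{\mathbb N}$. We say that the sign $\omega_j$ has *level* $\lceil j/k\rceil$. Define $u:\Omega\to\mathbb R^k$ by
$$u_i(\omega)=\sum_{n\ge1}\frac{2^{-n}}n\,\omega_{(n-1)k+i}.$$
Its coordinates are independent, identically distributed and symmetric. In particular, $\int uu^\top d\mathbb P=\sigma I$ for some $\sigma>0$.

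The group $G$ of signed permutation matrices of size $k$ acts on $\Omega$, level by level. This action preserves $\mathbb P$, and $u(R\omega)=Ru(\omega)$.

Put $\bar p=p-k$ and $\eta=\max(1,a\bar p/k)$. For $n\ge1$ and $1\le i\le\bar p$, define the distinct indices
$$j(n,i)=2k+\Big\lceil(n\bar p+i)\frac{k\eta}{a\bar p}\Big\rceil\quad\text{if }a>0,\qquad j(n,i)=2k+n^2\bar p+i\quad\text{if }a=0.$$
Define $f:\Omega\to\mathbb R^{p-k}$ by
$$f_i(\omega)=\omega_1\sum_{n\ge1}2^{-\eta n}n^{-6}\,\omega_{j(n,i)}.$$
Define $g:\Omega\to\mathbb R^{q-k}$ in the same way from $(q,b)$, with the prefactor $\omega_{k+1}$ in place of $\omega_1$. For a constant $\zeta\in(0,1]$ to be chosen, set
$$X=(u,\zeta f),\qquad Y=(u,\zeta g).$$

**Lemma A.4.** The maps $X$ and $Y$ are continuous and injective. The measure $X_\#\mathbb P$ and its support have dimension $s$. The measure $Y_\#\mathbb P$ and its support have dimension $t$.

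*Proof.* The series converge uniformly. In each of them, the coefficients $c_n$ satisfy $\sum_{n>N}c_n\le\frac N{N+1}c_N$. So if two sign sequences $\epsilon,\tilde\epsilon$ first differ at index $N$, then
$$\frac{2c_N}{N+1}\le\Big|\sum_nc_n(\epsilon_n-\tilde\epsilon_n)\Big|\le4c_N.\tag{5}$$
In particular, $u$ is injective.

Fix $\omega$, and apply (5) first to $u$ and then to $f$. For large $N$, the event $|X(\tilde\omega)-X(\omega)|\le2^{-N}$ lies between two events, each requiring that $\tilde\omega$ agree with $\omega$

- on the first $N+O(\log N)$ levels, and
- at all indices $j(n,i)$ with $n\le N/\eta+O(\log N)$.

These two sets of indices have $a\bar pN/\eta+o(N)$ elements in common. The number of prescribed signs is therefore
$$\big(k+(1-a)\bar p/\eta\big)N+o(N)=\Phi(a)N+o(N)=sN+o(N).$$
Thus $X_\#\mathbb P(B(x,\varrho))=\varrho^{s+o(1)}$ as $\varrho\to0$, uniformly for $x$ in the support. The mass distribution principle gives $\dim X_\#\mathbb P\ge s$. Counting disjoint balls shows that the support has dimension at most $s$. The proof for $Y$ is identical. ∎

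We identify plans between the two supports with measures on $\Omega^2$. For a probability measure $\gamma$ on $\Omega^2$ and an orthogonal matrix $O$, write $u=u(\omega)$, $\tilde u=u(\tilde\omega)$, and
$$e=\|\gamma_1-\mathbb P\|_{TV}+\|\gamma_2-\mathbb P\|_{TV},\qquad\delta_O^2=\int|Ou-\tilde u|^2d\gamma,\qquad\delta=\min_{R\in G}\delta_R .$$
Here $\|\cdot\|_{TV}$ is dual to the supremum norm. The matrix $C(\gamma)$ has the block form
$$C(\gamma)=\begin{pmatrix}A&\zeta B_1\\ \zeta B_2&\zeta^2B_3\end{pmatrix},$$
where
$$A=\int\tilde uu^\top d\gamma,\quad B_1=\int\tilde uf(\omega)^\top d\gamma,\quad B_2=\int g(\tilde\omega)u^\top d\gamma,\quad B_3=\int g(\tilde\omega)f(\omega)^\top d\gamma .$$
Put $\ell_0=\min(\ell,2)$. The constants below do not depend on $\gamma$ or $\zeta$.

The next estimate adds the regularities of two functions, as in Young's theory of integration [12].

**Lemma A.5.** We have $\|B_1\|^{\ell_0}+\|B_2\|^{\ell_0}+\|B_3\|^\ell\le K(\delta^2+e^{\ell_0})$.

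*Proof.* For $F\in\{u,f,g\}$, write $F=\sum_nF^{(n)}$, where $F^{(n)}$ collects the terms whose highest level is $n$. If $a>0$, the index $j(n,i)$ has level $n\eta/a+O(1)$. If $a=0$, its level is comparable to $n^2$. It follows that the tail $\sum_{n'\ge n}\|F^{(n')}\|_\infty$ is at most
$$K2^{-n}\ \text{ for }u,\qquad K2^{-an}n^{-6}\ \text{ for }f,\qquad K2^{-bn}n^{-6}\ \text{ for }g.$$

Take either $(F,H)=(f,g)$ with $\vartheta=2/\ell$, or $(F,H)\in\{(f,u),(u,g)\}$ with $\vartheta=2/\ell_0$. Since $a+b\ge2/\ell$ and $0\le a,b<1$, in each case the product of the two tails is at most $K2^{-\vartheta n}n^{-6}$.

Choose $R\in G$ with $\delta_R=\delta$. Let $\rho_n$ be the $\gamma$-probability that $R\omega$ and $\tilde\omega$ differ within the first $n$ levels. On this event, (5) gives $|Ru-\tilde u|\ge2^{-n}n^{-2}$. As $\vartheta\le2$,
$$\rho_n\le\min(1,\,4^nn^4\delta^2)\le2^{\vartheta n}n^4\delta^\vartheta .$$

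Each term of $u$ is a multiple of a single sign. Each term of $f$ involves one sign of level 1 and one of level at least 3. Each term of $g$ involves one sign of level 2 and one of level at least 3. The action of $G$ preserves these three types, so
$$\int H^{(n')}(R\omega)F^{(n)}(\omega)^\top d\mathbb P=0\qquad\text{for all }n,n'.\tag{6}$$

Now consider $\int H^{(n')}(\tilde\omega)F^{(n)}(\omega)^\top d\gamma$. If $n\le n'$, replace $\omega$ by $R^{-1}\tilde\omega$. Otherwise, replace $\tilde\omega$ by $R\omega$. The integrand changes only on an event of probability at most $\rho_{\min(n,n')}$, and the new integral involves a single marginal of $\gamma$. Replacing that marginal by $\mathbb P$ gives zero, by (6). The original integral therefore has norm at most
$$\|F^{(n)}\|_\infty\|H^{(n')}\|_\infty\,\big(2\rho_{\min(n,n')}+e\big).$$
Summing according to the value of $\min(n,n')$, we obtain
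$$\Big\|\int H(\tilde\omega)F(\omega)^\top d\gamma\Big\|\le K\sum_n2^{-\vartheta n}n^{-6}\rho_n+Ke\le K(\delta^\vartheta+e).$$
Raise this to the power $2/\vartheta$, and use $e\le4$. ∎

**Proposition A.6.** Let $W=\frac12k^{1/\ell-1}|u|^2$. If $\zeta$ is small enough, every probability measure $\gamma$ on $\Omega^2$ satisfies
$$\|C(\gamma)\|_\ell\le\int W\,d\gamma_1+\int W\,d\gamma_2-c\,\delta^2+Ke^{\ell_0}.\tag{7}$$

*Proof.* All terms are bounded, so after enlarging $K$ we may assume that $e$ is small.

*Step 1: The main block.* Take a polar decomposition $A=PO$, with $P\succeq0$ and $O$ orthogonal. Set
$$\Sigma=\frac12\int\big(Ou(Ou)^\top+\tilde u\tilde u^\top\big)\,d\gamma,$$
so that $\|\Sigma-\sigma I\|\le Ke$. Since $P=\int\tilde u(Ou)^\top d\gamma$ is symmetric,
$$\Sigma-P=\frac12\int(Ou-\tilde u)(Ou-\tilde u)^\top d\gamma\succeq0.$$
The ordered eigenvalues $\sigma_i$ of $\Sigma$ and $\varsigma_i$ of $P$ thus satisfy $0\le\varsigma_i\le\sigma_i$ and $\sum_i(\sigma_i-\varsigma_i)=\delta_O^2/2$. Using $\sigma_i\ge\sigma/2$ and $\sigma_i^\ell-\varsigma_i^\ell\ge\sigma_i^{\ell-1}(\sigma_i-\varsigma_i)$, we get
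$$\|A\|_\ell^\ell\le\|\Sigma\|_\ell^\ell-c\,\delta_O^2.\tag{8}$$

*Step 2: The matrix $O$ is close to $G$.* The tensor $\int u^{\otimes4}d\mathbb P$ is the sum of an orthogonally invariant tensor and $\kappa\sum_i\mathbf e_i^{\otimes4}$. Here $(\mathbf e_i)$ is the standard basis, and $\kappa=-2\sum_n(2^{-n}/n)^4\ne0$ is the fourth cumulant of $u_1$. Comparing fourth moments through the coupling $\gamma$ gives
$$2\kappa^2\sum_{i,j}O_{ij}^2(1-O_{ij}^2)=\Big\|\int\big((Ou)^{\otimes4}-u^{\otimes4}\big)\,d\mathbb P\Big\|^2\le K(\delta_O+e)^2.$$
The sum on the left is invariant under multiplication by $G$ and vanishes only on $G$. Near the identity it is at least $\frac12\sum_{i\ne j}O_{ij}^2\ge\frac14\|O-I\|_2^2$, because $(1-O_{ii})^2\le1-O_{ii}^2=\sum_{j\ne i}O_{ij}^2$. By compactness, it is at least $c\operatorname{dist}(O,G)^2$ everywhere. Hence
$$\delta\le\delta_O+K\operatorname{dist}(O,G)\le K(\delta_O+e).\tag{9}$$

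*Step 3: The other blocks.* We claim that
$$\|C(\gamma)\|_\ell^\ell\le\|A\|_\ell^\ell+K\zeta\big(\|B_1\|^{\ell_0}+\|B_2\|^{\ell_0}+\|B_3\|^\ell\big).\tag{10}$$
For $\ell\le2$, this follows from the inequality $\|T\|_\ell^\ell\le\sum_{i,j}\|T_{ij}\|_\ell^\ell$ for block matrices [13]. For $\ell\ge2$, we use the inequality of [14],
$$\Big(\tfrac12\|U+V\|_\ell^\ell+\tfrac12\|U-V\|_\ell^\ell\Big)^{2/\ell}\le\|U\|_\ell^2+(\ell-1)\|V\|_\ell^2,$$
where $U$ is the block diagonal part of $C(\gamma)$ and $V=C(\gamma)-U$. Changing the signs of the last $q-k$ rows and the last $p-k$ columns shows that $\|U-V\|_\ell=\|U+V\|_\ell$. The matrices are bounded, so $\|C(\gamma)\|_\ell^\ell\le\|U\|_\ell^\ell+K\|V\|_\ell^2$. This proves (10).

*Step 4: Conclusion.* Combine (8), (9), (10) and Lemma A.5. For small $\zeta$,
$$\|C(\gamma)\|_\ell^\ell\le\|\Sigma\|_\ell^\ell-c\,\delta^2+Ke^{\ell_0}.$$
The $\ell$-th root is concave, and $\|\Sigma\|_\ell$ is bounded above and away from zero. Thus $\|C(\gamma)\|_\ell\le\|\Sigma\|_\ell-c\delta^2+Ke^{\ell_0}$. Finally, Taylor expansion of the $\ell$-norm at $(\sigma,\dots,\sigma)$ gives
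$$\|\Sigma\|_\ell\le k^{1/\ell-1}\operatorname{tr}\Sigma+Ke^2=\int W\,d\gamma_1+\int W\,d\gamma_2+Ke^2.\qquad∎$$

**Proof of Theorem 3.3.** If $e=\delta=0$, then $C(\gamma)=\operatorname{diag}(\sigma R,0)$ for some $R\in G$, by Lemma A.5. This matrix has rank $k$, and equality holds in (7). The diagonal coupling is such a plan.

In the balanced case, take $\alpha=X_\#\mathbb P$ and $\beta=Y_\#\mathbb P$. Optimal plans maximize $\|C(\gamma)\|_\ell$ subject to $e=0$. By (7), they all have $\delta=0$.

In the KL case, $m\le2$ gives $\ell_0=2$. Let $\mathbb P_W$ be the probability measure proportional to $\exp(-rW/\lambda)\,\mathbb P$, and take $\alpha=X_\#\mathbb P_W$ and $\beta=Y_\#\mathbb P_W$. The dimensions are those of Lemma A.4. Write an optimal plan as $z\gamma$, with $z>0$ and $\gamma$ a probability measure. We have
$$\mathrm{KL}(z\gamma_i|\mathbb P_W)=z\,\mathrm{KL}(\gamma_i|\mathbb P_W)+\varphi_{\rm KL}(z).$$
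Hence $\gamma$ minimizes, among probability measures,
$$r\Big(\int W\,d\gamma_1+\int W\,d\gamma_2-\|C(\gamma)\|_\ell\Big)+\lambda\,\mathrm{KL}(\gamma_1|\mathbb P)+\lambda\,\mathrm{KL}(\gamma_2|\mathbb P).$$
This expression vanishes at the diagonal coupling. By (7) and Pinsker's inequality, it is at least $rc\,\delta^2+(\lambda/4-rK)e^2$. If $r<\lambda/(4K)$, every minimizer therefore has $e=\delta=0$.

Dilating both measures by $\varrho$ has the same effect as replacing $r$ by $\varrho^2r$. This extends the conclusion to all $r$ and $\lambda$. ∎

### A.3 Proof of Theorem 3.4

Fix $i,j$, put $F=x''_iy''_j$, and let $\pi^\epsilon=(1+\epsilon F)\pi^*$ for small $|\epsilon|$. Each marginal density $\rho$ of $\pi^*$ is multiplied by $1+\epsilon\bar F$, where $\bar F$ is a bounded conditional expectation of $F$. We have the identity
$$\varphi_{\rm KL}\big((1+\epsilon\bar F)\rho\big)=\varphi_{\rm KL}(\rho)+\epsilon\bar F\rho\log\rho+\rho\,\varphi_{\rm KL}(1+\epsilon\bar F).$$
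It shows that $J(M^*,\pi^\epsilon)=J(M^*,\pi^*)+L\epsilon+O(\epsilon^2)$ for a finite $L$, and optimality forces $L=0$. With $M_\tau$ as in (3), local optimality gives
$$0\le J(M_\tau,\pi^\epsilon)-J(M^*,\pi^*)\le K\epsilon^2+K|\tau|^m-r\tau\int F\,d\pi^*-r\tau\epsilon\int F^2d\pi^*.$$
Taking $\epsilon=0$ and $\tau\to0^\pm$ shows that $\int F\,d\pi^*=0$. Next take $\epsilon=\theta\tau$ with $\theta>0$, divide by $\tau^2$, and let $\tau\to0$. Since $m>2$, we get $r\int F^2d\pi^*\le K\theta$. As $\theta$ is arbitrary, $F=0$ holds $\pi^*$-a.e.

This is true for all $i,j$, so $x''=0$ or $y''=0$ at $\pi^*$-a.e. point. Therefore $\alpha$ or $\beta$ charges a linear subspace of dimension $k$, which gives both rank bounds. For attainment, place the measure of smaller dimension in a subspace of dimension $\lceil\min(s,t)\rceil$, as at the start of Section A.2. ∎

## B Appendix for Section 4

### B.1 Proof of Corollary 4.1

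Let $k=\operatorname{rank}M^*$. If $k\ge\min(s,t)$, the rank bounds in items 1 and 2 are immediate. Otherwise, the proof of Theorem 3.2 gives $a_k+b_k\ge1$. This implies $k/s+k/t\ge1$ and, when $p=q=d$, also $2d-s-t\ge d-k$.

Suppose now that $d\ge2$ and $s+t\le2d-1$. If $\min(s,t)>d-1$, then $a_{d-1}=d-s$ and $b_{d-1}=d-t$, and their sum is at least $1$. So $d-1$ satisfies (1) in every case, and Theorem 3.3 provides a singular minimizer.

In item 3 we have $s=p$. A rank $k\le q-1$ would satisfy $k<\min(s,t)$, $a_k=0$ and $b_k\le k/t<1$, which contradicts (1). ∎

### B.2 Proof of Theorem 4.2

*Step 1: Injectivity.* We may assume $k<p$. Let $\mu_{x'}$ be the conditional law of $x''$ given $x'$ under $\mu$, and define the bounded measurable function
$$\psi(x')=\inf_{\xi\in\mathbb Q^{p-k}}\int|x''-\xi|\,d\mu_{x'}.$$
Construct $\gamma_0$ by drawing $(x',y)$ according to $\bar\pi$ and then drawing $x''$ from $\mu_{x'}$. Then $\gamma_0\in\Pi(\mu,\nu)$ and $\Delta(\gamma_0)=0$. The cells are determined by $(x',y')$, so
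$$\gamma_0(Q)\,v_Q\ge\int_Q\psi\,d\gamma_0 .$$
Choose $b\in(b_k,1)$, and note that $b<2/\ell$ because $m\ge2$. Apply Lemma A.2 to the cells with $w_Q>\delta^b$, and Lemma A.3 to the others. This gives
$$\int\psi\,d\mu\le K\delta^{2/\ell-b}+o(1)\longrightarrow0.$$
Hence almost every $\mu_{x'}$ is a point mass. So $\mu$ is concentrated on a Borel graph over $x'$, and $M^*$ is injective on this graph.

*Step 2: No source mass is discarded.* We claim that $\alpha\ll\pi_1^*$. This is clear in the balanced case. In the KL case, suppose that $\pi_1^*(A)=0<\alpha(A)$, and add $\tau\,\alpha|_A\otimes\beta$ to $\pi^*$. The first penalty changes by $c\tau\log\tau+O(\tau)$. The cost changes by $O(\tau)$. The second penalty increases by at most $O(\tau)$, since $\varphi_{\rm KL}(z+\epsilon)-\varphi_{\rm KL}(z)\le\epsilon(z+\epsilon)$ for $z,\epsilon\ge0$. For small $\tau>0$, this contradicts optimality.

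*Step 3: Manifolds.* Suppose $k<\min(n,t)$. By Steps 1 and 2, $M^*$ is injective on a subset of full volume in the submanifold. Near a point where the differential of the restriction of $M^*$ has maximal rank $j\le k<n$, this rank is constant. By the constant rank theorem, there is a $C^1$ chart in which $M^*$ depends on only $j$ of the $n$ coordinates. By Fubini's theorem, such a map cannot be injective on a set of full measure. ∎
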